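# The Optimal Iteration Complexity of Exchange Policy Optimization with Few Active Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchange policy optimization (EPO) solves semi-infinite safe reinforcement learning problems by adding a constraint violated by more than a tolerance $\eta$, re-optimizing, and deleting constraints with zero multipliers. Zhang, Yang, Wang, Zhang and Li bounded its iteration count by a quantity $B$ of order $\eta^{-2}$, and observed that few constraints are active at a time. We determine how far such sparsity can improve their bound. Suppose that at most $w\ge 2$ multipliers are positive at each iteration and that the Lagrangians are well conditioned. We prove that EPO with approximately most-violated detection stops within $B^{1-(2/3)^{w-2}}$ iterations, up to polylogarithmic factors. We then construct quadratic problems on which every detection rule needs this order of iterations, with or without deletion. Under Slater's condition the sharp order is $\eta^{-(1-(2/3)^{w-2})}$, which improves the known $O(1/\eta)$ bound for every fixed $w$.

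## 1 Introduction

In semi-infinite safe reinforcement learning (SI-safe RL), a policy must satisfy one constraint for each point of a compact index set. Zhang et al. (2025) proposed EPO for this problem. Under a second-order condition with modulus $\mu$, and for $L$-Lipschitz constraints, they proved that it stops after at most

$$
B=\frac{2L^2\Delta}{\mu\eta^2} \tag{1}
$$

iterations. Here $\Delta$ bounds the loss of return caused by the constraints.

The order of (1) is easy to attain with about $B$ orthogonal constraints that all remain active. Such an example is far from the regime in which EPO is useful. In the experiments of Zhang et al., the working set holds roughly five to ten constraints. Moreover, EPO leaves the detection rule open: any constraint violated by more than $\eta$ may be added. We therefore ask how many iterations the best detection rule needs when at most $w$ constraints carry positive multipliers.

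The answer is governed by the exponent

$$
\alpha_w=1-(2/3)^{w-2},\qquad \alpha_2=0,\quad \alpha_3=\tfrac13,\quad \alpha_4=\tfrac59,\quad \alpha_5=\tfrac{19}{27}.
$$

Our contributions are as follows.

- **An upper bound.** If the added constraint has at least half the largest violation, EPO takes $\tilde O(B^{\alpha_w})$ iterations, and $\tilde O(\eta^{-\alpha_w})$ under Slater's condition (Theorem 5). The bounds allow nonlinear constraints and do not depend on the number of policy parameters. They require two-sided curvature bounds on the Lagrangians, and we show that the upper curvature bound cannot be omitted.
- **A matching lower bound for every rule.** For every $w\ge3$ we construct problems with quadratic reward and affine costs on which all detection rules produce the same run. The run has at most $w$ positive multipliers at each iteration and length $\Omega(B^{\alpha_w})$ (Theorem 8). A strictly feasible variant has length $\Omega(\eta^{-\alpha_w})$ (Theorem 9).

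Thus two active constraints give polylogarithmic complexity, while three already force a polynomial number of iterations.

Section 2 discusses earlier work. Section 3 states the model and proves the upper bound. Section 4 constructs the hard problems, and Section 5 concludes.

## 2 Related Work

Semi-infinitely constrained Markov decision processes were studied by Zhang et al. (2024). EPO adapts to them the exchange method of Zhang, Wu and López (2010). The analysis of cutting-plane methods that drop inactive constraints goes back to Topkis (1970) and Eaves and Zangwill (1971).

The closest upper bounds are (1) and a theorem of Oustry and Cerulli (2025). For a strongly convex objective, affine constraints and a Slater point, they prove that $O(1/\eta)$ iterations suffice. They allow both approximate separation and deletion. Neither bound improves when the working set is small. Faster local rates are known under nondegeneracy conditions at the solution (Flinth et al., 2019; Seidel and Küfer, 2019), which we do not impose.

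The standard lower bounds for the related Frank–Wolfe methods use solutions whose support grows with the iteration count (Jaggi, 2013; Lan, 2013). De Loera et al. (2018) and Disser and Mosis (2026) prove that Wolfe's method needs exponentially many steps under particular insertion rules. Their results concern exact solution with growing active sets. We know of no published lower bound that matches an upper bound in the tolerance when the number of positive multipliers is fixed.

We borrow several ideas. Lemma 1 refines the one-step estimates of Zhang et al. (2025). The choice of a time with small backward averages in Lemma 4 is the argument of Pliss (1972). Revealing one new direction per step follows the classical chain constructions (Nesterov, 2004), and specifying an instance by its Gram matrix follows performance estimation (Drori and Teboulle, 2014).

## 3 SI-safe RL Model and Iteration Complexity of EPO

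Consider a discounted Markov decision process with costs $c_y$ and budgets $u_y$ indexed by a compact set $Y$. For a policy with parameter $\theta\in\mathbb R^p$, let $J(\theta)$ and $J_{c_y}(\theta)$ be the expected discounted reward and cost. For $E\subseteq Y$, define

$$
P(E):\qquad \max_\theta\ J(\theta)\quad\text{s.t.}\quad J_{c_y}(\theta)\le u_y\quad\text{for all }y\in E .
$$

Let $J^\star$ and $J_{\max}$ be the values of $P(Y)$ and $P(\emptyset)$, and let $\Delta\ge J_{\max}-J^\star$.

### 3.1 Algorithm Description

EPO starts from a finite set $E_0$ and a solution $\theta_0$ of $P(E_0)$. Step $k\ge1$ has three parts.

1. Choose $y_k\in Y$ with $J_{c_{y_k}}(\theta_{k-1})-u_{y_k}>\eta$. Stop if there is none.
2. Solve $P(E_{k-1}\cup\{y_k\})$, obtaining $\theta_k$ and multipliers $v_k$.
3. Set $E_k=\{y: v_k(y)>0\}$.

Let $K$ be the number of completed steps. We assume that all members of $E_0$ have positive multipliers. Otherwise one starts the analysis one step later.

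A *detection rule* is any way of making the choice in part 1. It is *half-maximal* if the violation of $y_k$ is always at least half the largest violation at $\theta_{k-1}$.

If the violation is $L_Y$-Lipschitz in $y$, one grid of covering radius $\eta/L_Y$ suffices to make a rule half-maximal. When the grid maximum exceeds $\eta$, take a grid maximizer. Otherwise the true maximum is at most $2\eta$, and every admissible choice is half-maximal.

### 3.2 Convergence Analysis

Write $L_k=-J+\sum_{y\in E_k}v_k(y)(J_{c_y}-u_y)$.

**Assumption 1.** The following hold for $0\le k\le K$.

- (A1) $\theta_k$ is optimal for $P(E_k)$ and satisfies the KKT conditions with multipliers $v_k$.
- (A2) Every $J_{c_y}$ is $L$-Lipschitz.
- (A3) On an open convex set $\mathcal N$ containing all iterates, $L_k$ is $C^2$ and $\mu I\preceq\nabla^2L_k\preceq\kappa\mu I$.
- (A4) $|E_k|\le w$, where $w\ge2$.

**Remark.** Zhang et al. assume only the lower Hessian bound, on a neighborhood containing the next iterate. Section 4.4 shows that this weaker condition permits no improvement on the order of (1). Condition (A4) is a property of the run; the algorithm does not enforce it.

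Throughout this section, Assumption 1 holds, the rule is half-maximal, and $K\ge1$. Rescale by

$$
x=\frac{L\theta}{\eta},\qquad f=\frac{L^2(J_{\max}-J)}{\mu\eta^2},\qquad g_y=\frac{J_{c_y}-u_y}{\eta},\qquad \lambda_k=\frac{L^2v_k}{\mu\eta}.
$$

The tolerance becomes $1$, every $g_y$ is $1$-Lipschitz, and $f_k:=f(x_k)\in[0,B/2]$. Put $\Gamma_k=\sum_{y\in E_k}\lambda_k(y)g_y$. The function $f+\Gamma_k$ is stationary at $x_k$ and has Hessian between $I$ and $\kappa I$. Hence, for all $s$ and $k$,

$$
\tfrac12\|x_s-x_k\|^2\le \Gamma_k(x_s)-(f_k-f_s)\le\tfrac\kappa2\|x_s-x_k\|^2. \tag{2}
$$

For step $k$, define

$$
d_k=x_k-x_{k-1},\qquad \delta_k=2(f_k-f_{k-1}),\qquad V_k=g_{y_k}(x_{k-1}),\qquad \nu_k=\lambda_k(y_k).
$$

We call $\nu_k$ the *mass* of the step. We will show that the total mass is bounded while the average mass is large.

**Lemma 1.** For every step,

$$
1<V_k\le\|d_k\|\le\sqrt{\delta_k},\qquad \tfrac12\left(\delta_k+\|d_k\|^2\right)\le\nu_kV_k\le\kappa\delta_k .
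$$

In particular $\nu_k>1$, $K\le B$ and $\sum_k\nu_k\le\kappa B$.

*Proof.* Since $g_{y_k}(x_k)\le0$, we have $V_k\le\|d_k\|$. Since $\Gamma_{k-1}(x_k)\le0$, (2) gives $\|d_k\|^2\le\delta_k$. Every member of $E_k$ other than $y_k$ is tight at $x_{k-1}$, so $\Gamma_k(x_{k-1})=\nu_kV_k$. The remaining claims follow from (2) and $\sum_k\delta_k\le B$. ∎

The interval $[t,k]$ consists of steps $t+1,\dots,k$. Let $M(t,k)$ be their total mass. The *persistent set* of the interval is $S=E_t\cap\dots\cap E_k$, and its *width* is $w-|S|$. Passing to a subinterval cannot increase the width, and an interval containing a step has width at least one.

Let $\Lambda(t,k)$ be the sum of $\lambda_k(y)$ over $y\in E_k\setminus S$. These are the members of $E_k$ whose latest entry occurred after time $t$. Put

$$
\ell=\kappa\,(2+\ln(\kappa B)).
$$

We write $a\lesssim b$ if $a\le\ell^{C}b$ for a constant $C$ depending only on $w$.

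The next lemma relates mass to multipliers. It also limits how much later constraints can amplify the multiplier of an earlier one.

**Lemma 2.**

(a) $M(t,k)\le4\ell\,\Lambda(t,k)$.

(b) If $y_s$ stays in the working set from step $s$ to time $k$, then

$$
\Lambda(s-1,k)\le\kappa\nu_s+4\kappa\sqrt{\nu_s}\,\Lambda(s,k).
$$

(c) An interval of width one has at most $4\ell^2$ steps.

*Proof.* (a) Persistent constraints vanish at all iterates of the interval. For $t<s\le k$, half-maximality and (2) therefore give $f_k-f_{s-1}\le\Gamma_k(x_{s-1})\le2V_s\Lambda(t,k)$. By Lemma 1,

$$
\nu_s\le4\kappa\,\Lambda(t,k)\,\frac{f_s-f_{s-1}}{f_k-f_{s-1}} .
$$

The fraction equals one for $s=k$. For $s<k$ it is at most $\ln\frac{f_k-f_{s-1}}{f_k-f_s}$. Since $f_k-f_{k-1}\ge\frac12$, the fractions sum to at most $1+\ln B$.

(b) Write $\Lambda=\Lambda(s,k)$. By (2) and the Lipschitz bound, $\frac12\|x_k-x_s\|^2\le\Lambda\|x_k-x_s\|$. So $\|x_k-x_s\|\le2\Lambda$, and the gradient of $f+\Gamma_k$ at $x_s$ has norm at most $2\kappa\Lambda$. Consequently,

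$$
\lambda_k(y_s)V_s-\Lambda\|d_s\|\le\Gamma_k(x_{s-1})-\Gamma_k(x_s)\le2\kappa\Lambda\|d_s\|+\tfrac\kappa2\|d_s\|^2+\tfrac12\delta_s .
$$

By Lemma 1, the last two terms sum to at most $\kappa\nu_sV_s$, and $\|d_s\|/V_s\le\sqrt{\nu_s}$. Divide by $V_s$ and use $\Lambda(s-1,k)=\lambda_k(y_s)+\Lambda$.

(c) If the interval starts at $t$, then $\Lambda(t,k)=\nu_k$ for each of its steps $k$. By (a), $M(t,k-1)\le(1-\frac1{4\ell})M(t,k)$. Since $1\le M(t,k)\le\kappa B$, there are at most $1+4\ell\ln(\kappa B)\le4\ell^2$ steps. ∎

If all masses are at most $\rho$, iterating (b) bounds the total multiplier of the $j$ most recent members by a constant times $\rho^{(j+1)/2}$. This is too large by a factor $\sqrt\rho$ to give the sharp exponent. We recover that factor at some time in every sufficiently long interval. Set $N=\lceil5\ell^2\rceil$ and $n_0=N^w$.

**Lemma 3.** Every interval of $n_0$ steps, each of mass at most $\rho$, contains an interval $[t,k]$ with $t<k$ and width $j\ge2$ such that $\Lambda(t,k)\lesssim\rho^{j/2}$.

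*Proof.* We may assume $1\le\rho\le\kappa B$. Divide the interval into $N$ equal blocks. If some block has smaller width, pass to it and repeat. After at most $w-1$ passes we reach an interval $[t,t']$ whose $N$ blocks all have the same persistent set $S$ as $[t,t']$. By Lemma 2(c), its width $j$ is at least two.

Let $t_1$ be the end of the first block. For $k\in[t_1,t']$, the interval $[t,k]$ has persistent set $S$. Call the members of $E_k\setminus S$ *free*, and order them by latest entry. By Lemma 2(b), the $i$ youngest have total multiplier at most $(5\kappa)^i\rho^{(i+1)/2}$. Put

$$
H=(5\kappa)^{j-1}\rho^{j/2},\qquad \varepsilon=(2\rho)^{-1/2}.
$$

The $j-1$ youngest then have total multiplier at most $H$, and the $j-2$ youngest at most $\varepsilon H$.

Suppose, for a contradiction, that $\Lambda(t,k)>(20\kappa n_0^2+1)H$ for all $k\in[t_1,t']$. At each such time there are exactly $j$ free members, and the oldest has multiplier greater than $20\kappa n_0^2H$. In particular, each step deletes exactly one member.

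Let $k_1<k_2<\cdots$ be the times in $[t_1,t')$ at which the oldest free member is about to be deleted. Call that member $z_i$, and set $k_0=t_1$. The second oldest at time $k_i$ becomes the oldest next, so we denote it by $z_{i+1}$. Every block after the first contains such a deletion, because its persistent set is $S$.

For a function $\varphi$, define the seminorm

$$
\|\varphi\|_k=\max_{t_1<s\le k}\frac{|\varphi(x_s)-\varphi(x_{s-1})|}{\sqrt{\delta_s}},
$$

where an empty maximum is zero. By Lemma 1, $\|g_y\|_k\le1$ for all $y$, and $\|g_y\|_k\ge\varepsilon$ if $y$ entered at a step in $(t_1,k]$. For $i\ge2$, put

$$
\psi_i=\|g_{z_i}\|_{k_{i-1}},\qquad \psi_i^*=\max\{\varepsilon,\psi_2,\dots,\psi_i\}.
$$

At the iterates of $[t,t']$ we have $\Gamma_{k_i}=\lambda_{k_i}(z_i)g_{z_i}+\Xi_i$, where $\Xi_i$ collects the other free members. It satisfies

$$
\|\Xi_i\|_{k_i}\le H\psi_{i+1}+\varepsilon H\le2H\psi^*_{i+1}. \tag{3}
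$$

Fix $i\ge2$. Let $D$ be the maximum of $\sqrt{\delta_s}$ over $t_1<s\le k_i$. Choose a maximizing step $s$, and $h\le i$ with $k_{h-1}<s\le k_h$. The constraint $z_h$ is tight at $x_{s-1}$, and $\Xi_h(x_{k_h})=0$. By (2) and (3),

$$
\tfrac12D^2\le f_{k_h}-f_{s-1}\le\Xi_h(x_{s-1})\le n_0D\cdot2H\psi^*_{i+1}.
$$

Thus $D\le4n_0H\psi^*_{i+1}$.

All iterates of $[t_1,k_i]$ lie within $n_0D$ of $x_{k_i}$. Hence $\|f+\Gamma_{k_i}\|_{k_i}\le\kappa n_0D$, while $\|f\|_{k_i}=D/2$. Combining these bounds with (3) gives

$$
20\kappa n_0^2H\psi_i\le\|\Gamma_{k_i}\|_{k_i}+\|\Xi_i\|_{k_i}\le10\kappa n_0^2H\psi^*_{i+1}.
$$

So $\psi^*_{i+1}\ge2\psi_i$.

At the first index with $\psi_i\ge\varepsilon$, we have $\psi_i=\psi_i^*$. From there on, induction gives $\psi_{i+1}=\psi_{i+1}^*\ge2\psi_i$. If $k_i$ lies in the third block, then $z_{i+1}$ entered after $t_1$, so $\psi_{i+1}\ge\varepsilon$. The remaining blocks give at least $N-3$ doublings. It follows that $2^{N-3}\le1/\varepsilon\le\sqrt{2\kappa B}\le2^\ell$, contradicting the choice of $N$. ∎

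We now propagate this estimate backward through the older constraints. Let $e_m=(3/2)^{m-2}$, and note that $m/2\le e_m$ for integers $m\ge2$.

**Lemma 4.** Let $2\le m\le w$. An interval of width at most $m$, with $n\ge1$ steps of average mass $\rho$, satisfies $n\lesssim\rho^{e_m-1}$.

*Proof.* We use induction on $m$. For $m=2$ the argument does not invoke the induction hypothesis.

Let the interval start at $t_0$. Put $Q=\lceil2\ell\rceil$ and $h=\lfloor n/(2Q)\rfloor$. We may assume $h\ge4n_0$, since otherwise $n\lesssim1$. The numbers $M(t_0,t_0+ih)$, for $1\le i\le Q+1$, lie in $[1,\kappa B]$, so they cannot all double. Hence there are times $k'$ and $k''=k'+h$ with $M(t_0,k'')\le2M(t_0,k')$. Set $\bar\rho=M(t_0,k'')/h$, so that $1\le\bar\rho\lesssim\rho$.

Let $k^*$ minimize $M(t_0,k)-2\bar\rho k$ over $t_0\le k\le k''$. Comparison with $k''$ gives $k^*\ge k''-h/2\ge k'+2n_0$. Comparison with earlier times gives

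$$
M(s,k^*)\le2\bar\rho\,(k^*-s)\qquad(t_0\le s\le k^*). \tag{4}
$$

Apply Lemma 3 to $[k^*-n_0,k^*]$, where every mass is at most $2n_0\bar\rho$. We obtain $[t,k]$ of width $j\in[2,m]$, with $k\ge k'$ and $\Lambda(t,k)\lesssim\bar\rho^{\,e_j}$.

Now move the left endpoint $s$ from $t$ down to $t_0$. We claim that $\Lambda(s,k)\lesssim\bar\rho^{\,e_i}$ throughout, where $i$ is the width of $[s,k]$. Passing from $s$ to $s-1$ changes neither the width nor $\Lambda$ unless $y_s$ stays until time $k$. In that case the width rises from $i$ to $i+1\le m$.

By (4) and $k^*-k\le n_0$, the average mass on $[s,k]$ is $\lesssim\bar\rho$. The induction hypothesis gives $k-s\lesssim\bar\rho^{\,e_i-1}$. Using (4) again,

$$
\nu_s\le2\bar\rho\,(k-s+1+n_0)\lesssim\bar\rho^{\,e_i}.
$$

Lemma 2(b) now yields $\Lambda(s-1,k)\lesssim\bar\rho^{\,3e_i/2}=\bar\rho^{\,e_{i+1}}$. The width rises at most $w$ times, which proves the claim.

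Finally, Lemma 2(a) gives

$$
\tfrac12\bar\rho h\le M(t_0,k')\le M(t_0,k)\le4\ell\,\Lambda(t_0,k)\lesssim\bar\rho^{\,e_m}.
$$

Therefore $n\lesssim h\lesssim\rho^{e_m-1}$. ∎

**Theorem 5.** Under Assumption 1, EPO with a half-maximal detection rule satisfies

$$
K\le\ell^{C_w}B^{\alpha_w},
$$

where $C_w$ depends only on $w$. Suppose also that some $\bar\theta\in\mathcal N$ satisfies $J_{c_y}(\bar\theta)\le u_y-\sigma$ for all $y$, with $\sigma>0$. Then

$$
K\le\ell^{C_w}\left(\frac{L^2\,(J_{\max}-J(\bar\theta))}{\mu\sigma\eta}\right)^{\alpha_w}.
$$

*Proof.* Lemma 4 gives $K\lesssim(M(0,K)/K)^{e_w-1}$, that is, $K\lesssim M(0,K)^{\alpha_w}$. The first bound follows from $M(0,K)\le\kappa B$.

For the second, let $\bar x=L\bar\theta/\eta$. By (A3),

$$
0\le f_K\le f(\bar x)+\Gamma_K(\bar x)\le f(\bar x)-(\sigma/\eta)\Lambda(0,K).
$$

Lemma 2(a) then gives $M(0,K)\le4\ell\eta f(\bar x)/\sigma$. ∎

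## 4 Worst-Case Instances

We first construct a problem of the form $\min\frac12\|x\|^2$ with affine constraints. We prescribe its run and multipliers, and then choose an inner product that realizes them. The construction attains the amplification in Lemma 2(b): a constraint enters with multiplier $m$, and the next step raises that multiplier to order $m^{3/2}$.

### 4.1 Construction

Fix $w\ge3$, and put $q=w-2$ and $\beta=100w^2$. For a large integer $r$, let

$$
m_j=r^{2^j3^{q-j}}\quad(0\le j\le q),\qquad R_j=\beta m_{j-1}=\beta m_j^{3/2}\quad(1\le j\le q).
$$

Every $o(\cdot)$ below refers to $r\to\infty$ with $w$ fixed, uniformly over the run.

**Schedule.** A *swap of level $j$* consists of two steps, each of mass $m_j$. A *round of level $j$* is one such swap followed, if $j<q$, by $\sqrt{m_{j+1}}$ rounds of level $j+1$. The whole run is a round of level zero: an opening step of mass $m_0$, followed by $\sqrt{m_1}$ rounds of level one.

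Let $\nu_k$ be the mass of step $k$. By downward induction, a round of level $j$ has total mass at most $2(q-j+1)m_j\le2wm_j$. The number of steps satisfies

$$
K\ge\prod_{j=1}^q\sqrt{m_j}=\frac{m_0}{m_q}=m_0^{\alpha_w}. \tag{5}
$$

**Normals and multipliers.** Take a vector space with basis $d_1,\dots,d_K$, and let $x_k=d_1+\dots+d_k$, with $x_0=0$. The constraint added at step $k$ is labeled $k$ and has normal $a_k$. We maintain

$$
x_k=\sum_{i\in E_k}\lambda_k(i)\,a_i,\qquad \lambda_k(i)>0\ \ (i\in E_k),\qquad\lambda_k(k)=\nu_k, \tag{6}
$$

with $\lambda_k(i)=0$ outside $E_k$. The opening step has $a_1=d_1/m_0$.

Let $t$ be the end of a swap of level $n$, or the end of the opening step with $n=0$. At that time the working set occupies positions $1,\dots,n+1$. Position $i\le n$ holds an *anchor*, with normal $A_i$ and multiplier $R_i$. Position $n+1$ holds constraint $t$, called a *cap*, with multiplier $m_n$. Define

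$$
X_i=x_t-\sum_{h<i}R_hA_h\qquad(1\le i\le n+1).
$$

This is the contribution to (6) from positions $i$ and higher.

The next swap has some level $j\le n+1$. Put $Z=\frac12\sum_{i=j+1}^{n+1}X_i$, except in the very first swap, where $Z=-2X_1$. Define

$$
a_{t+1}=\frac{d_{t+1}}{m_j}+\frac{X_j+Z}{R_j},\qquad
a_{t+2}=\frac{X_j+d_{t+1}+d_{t+2}-R_ja_{t+1}}{m_j}. \tag{7}
$$

At step $t+1$, the new constraint receives multiplier $m_j$ and nothing is deleted. The multiplier in each position $i\ge j$ is multiplied by

$$
1-\frac{m_j}{R_j}\Big(1+\frac{i-j}{2}\Big),
$$

or by $1+m_1/R_1$ in the first swap. All these factors are $1+o(1)$.

At step $t+2$, the old members in positions $j$ and higher are deleted. Constraint $t+1$ becomes the anchor in position $j$, with multiplier $R_j$. Constraint $t+2$ becomes the cap, with multiplier $m_j$.

By (7), identity (6) holds after both steps. The working set never has more than $q+2=w$ members. Since (6) is triangular, $a_1,\dots,a_K$ form a basis.

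**Inner product.** Set $\langle d_k,d_k\rangle=\nu_k$, and prescribe

$$
\langle d_k,x_l\rangle=\tau_k\,\lambda_l(z_k)\qquad(l<k). \tag{8}
$$

The right side is zero unless $k=t+1$ begins a swap other than the first. In that case, let $j$ be the level of this swap and $n$ the level of the preceding one. Let $z_k$ be the member deleted from position $n$ at step $t$, and define $\tau_k>0$ by

$$
\tau_k\,\lambda_{t-1}(z_k)=2w\,m_nm_j/R_j . \tag{9}
$$

These conditions determine a symmetric bilinear form. Finally, define the constraints

$$
g_i(x)=\langle a_i,x_i-x\rangle\le0\qquad(1\le i\le K).
$$

### 4.2 A Lower Bound for Every Detection Rule

We first check that the prescribed points solve the subproblems.

**Lemma 6.** For large $r$, the form is positive definite, and the following hold.

(a) $0\le\langle d_k,x_l\rangle\le\nu_k/10$ for $l<k$, and $\langle d_k,x_{k-1}\rangle=0$.

(b) $g_i(x_k)\le0$ for $i\le k$, with equality if $i\in E_k$.

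(c) If $E_k\subseteq E\subseteq\{1,\dots,k\}$, then $x_k$ is the unique minimizer of $\frac12\|x\|^2$ subject to the constraints in $E$. Its unique multiplier vector is $\lambda_k$.

*Proof.* Consider $z_k$ in (9). If it was an anchor, its nonzero multipliers were successively $m_n$, $R_n$ and $(1+o(1))R_n$. If it was a cap, they were $m_{n-1}$ and $(1+o(1))m_{n-1}$. In both cases the multiplier never exceeds $2\lambda_{t-1}(z_k)$. It changes at no more than four steps, each of mass at least $m_n$.

Since $m_n\le m_{j-1}=R_j/\beta$, equations (8) and (9) give

$$
0\le\langle d_k,x_l\rangle\le4w\,m_nm_j/R_j\le m_j/10 .
$$

As $z_k\notin E_{k-1}$, part (a) follows. Also, $\langle d_k,d_l\rangle$ is nonzero for at most four $l<k$, and for these

$$
\frac{|\langle d_k,d_l\rangle|}{\sqrt{\nu_k\nu_l}}\le\frac{4w\sqrt{m_nm_j}}{R_j}=o(1).
$$

Each constraint serves as $z_k$ at most once, and at most $w+1$ multipliers change at any step. So each row of the normalized Gram matrix has at most $w+5$ nonzero off-diagonal entries. The matrix is strictly diagonally dominant, hence positive definite.

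By (6) and (8), for $i<k$ the product $\langle a_i,d_k\rangle$ equals $\tau_k$ if $i=z_k$ and zero otherwise. Since $z_k$ was deleted before step $k$ and never returns, (b) follows. Part (c) follows from (b), (6), the KKT conditions and the independence of the normals. ∎

The next lemma shows that the run leaves no choice to the detection rule.

**Lemma 7.** For large $r$ and every $k$, we have $\|a_k\|\le3\beta$ and $g_k(x_{k-1})=1$. Moreover, $g_k(x_l)<1$ for all $l\ne k-1$.

*Proof.* Define the linear functional $X\mapsto X[l]$ by $a_i[l]=g_i(x_l)$. If $X$ is a combination of normals in $E_k$, then $X[l]=\langle X,x_k-x_l\rangle$. Applying this to $x_k$ and $x_{k-1}$, and using Lemma 6(a), gives

$$
d_k[l]=\nu_k-\langle d_k,x_l\rangle\in[0.9\,\nu_k,\ \nu_k]\qquad(l<k). \tag{10}
$$

Also $x_l[l]=0$, so $x_t[l]=\sum_{l<k\le t}d_k[l]$ for $l\le t$.

Let $t$, $n$ and $X_i$ be as in the construction. Let $b_i$ be the step at which the current anchor in position $i$ entered, and set $b_0=0$. The first $i$ anchors are tight from time $b_i$ to time $t$, and the intervening steps belong to one round of level $i$. Hence

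$$
X_{i+1}[l]=x_t[l]\in[0,\,2wm_i]\qquad(b_i\le l\le t). \tag{11}
$$

We prove by induction on $t$ that, for $0\le i\le n$,

$$
\|X_{i+1}\|\le3\beta m_i,\qquad -1.1R_i\le X_{i+1}[l]\le-R_i/4\quad(l<b_i). \tag{12}
$$

For $i=0$, the second claim is vacuous and the first follows from $\|x_t\|^2\le2wm_0$.

Consider a swap of level $j$ starting at time $t$. By (11) and (12), or directly for the first swap,

$$
\|Z\|\le(1.5+o(1))\beta m_j,\qquad -(0.55+o(1))R_j\le Z[l]\le o(R_j)\quad(l\le t).
$$

Let $t'$ be the end of this swap or of a later swap in the round it begins. By (7), the vector $X_{j+1}$ at time $t'$ is

$$
X'=(x_{t'}-x_t)-\frac{R_j}{m_j}d_{t+1}-Z .
$$

Lemma 6(a) gives $\|x_{t'}-x_t\|^2\le\|x_{t'}\|^2-\|x_t\|^2\le2wm_j$. The middle term has norm $\beta m_j$. Thus $\|X'\|\le(2.5+o(1))\beta m_j$. For $l\le t$, (10) gives

$$
-(1+o(1))R_j\le X'[l]\le-(0.35-o(1))R_j .
$$

This proves (12).

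A cap has normal $X_{n+1}/m_n$, of norm at most $3\beta$. By (11) and (12), its violation is one at the preceding iterate and negative at all earlier ones.

It remains to treat an anchor $a_{t+1}$. By (7) and the bounds above, $\|a_{t+1}\|\le6$ and $a_{t+1}[t]=1$. In the first swap, the only earlier value is $a_2[0]=1-m_0/R_1<1$. For any other swap there are two cases.

*Case $l=t-1=b_n$.* All $X_i[l]$ equal $m_n$. By (9) and (10),

$$
a_{t+1}[t-1]=1-\frac{2wm_n}{R_j}+\Big(1+\frac{n+1-j}{2}\Big)\frac{m_n}{R_j}<1 .
$$

*Case $l<b_n$.* Let $i\ge j-1$ be the least index with $l<b_i$. Then $i\ge1$. The vector $X_j+Z$ is a combination of the $X_{h+1}$, for $j-1\le h\le n$, with coefficients $1$ or $\frac12$. By (12), the terms with $h\ge i$ are negative at $l$, and the term $h=i$ is at most $-R_i/8$. By (11), each term with $h<i$ is at most $x_t[l]\le2wm_{i-1}$. Therefore

$$
(X_j+Z)[l]\le2w^2m_{i-1}-R_i/8<0,
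$$

and $a_{t+1}[l]<1$.

Lemma 6(b) covers all later iterates. ∎

**Theorem 8.** For every $w\ge3$ there is $c_w>0$ with the following property. Let $L,\mu,\Delta,\eta>0$ satisfy $B\ge1/c_w$. Then there is an SI-safe RL problem with $Y=[0,1]$ and $J_{\max}-J^\star\le\Delta$ on which every run of EPO from $E_0=\emptyset$ satisfies Assumption 1 with $\kappa=1$ and has

$$
K\ge c_wB^{\alpha_w}.
$$

The iterates do not depend on the detection rule. They are also unchanged if some or all constraints with zero multipliers are retained.

*Proof.* Identify the space of Section 4.1 with Euclidean $\mathbb R^K$. By Lemma 7, there is $\eta_0\in[\frac12,1)$ such that $g_k(x_l)\le\eta_0$ whenever $l\ne k-1$. Set

$$
\xi=6\beta\eta/L,\qquad G_k(\theta)=(\eta/\eta_0)\,g_k(\theta/\xi).
$$

Each $G_k$ is affine and $L$-Lipschitz. At $\xi x_{k-1}$, only $G_k$ exceeds $\eta$.

Choose continuous functions $\phi_1,\dots,\phi_K:[0,1]\to[0,1]$ with disjoint supports and maximum one. Take a process with one state, actions $a\in\mathbb R^K$ and discount factor $\gamma<1$. Its reward, costs and budgets are

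$$
-(1-\gamma)\tfrac\mu2\|a\|^2,\qquad c_y(a)=(1-\gamma)\sum_k\phi_k(y)G_k(a),\qquad u_y=0 .
$$

The policy with parameter $\theta$ always plays $\theta$. By Jensen's inequality, this policy class loses nothing. We have $J(\theta)=-\frac\mu2\|\theta\|^2$, and every Lagrangian has Hessian $\mu I$.

At $\xi x_{k-1}$, some index is violated by more than $\eta$, and every such index defines the half-space $G_k\le0$. Lemma 6(c) shows inductively that every run has $\theta_k=\xi x_k$, with at most $w$ positive multipliers. This remains true if other constraints are retained. The run stops at the optimum $\xi x_K$.

Since $\|x_K\|^2\le2wm_0$, we have $J_{\max}-J^\star\le\Delta$ whenever $72w\beta^2m_0\le B$. Take the largest $r$ satisfying this inequality. Then $m_0$ is at least a constant multiple of $B$, with the constant depending only on $w$. Inequality (5) completes the proof. ∎

### 4.3 Strictly Feasible Problems

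One extra coordinate shows that the second bound of Theorem 5 is also sharp.

**Theorem 9.** For every $w\ge3$ there is $c_w>0$ such that, for $0<\eta\le c_w$, there are an SI-safe RL problem and a two-element set $E_0$ with the following properties.

- Some $\bar\theta$ satisfies every constraint with margin $c_w$, and $J_{\max}-J(\bar\theta)\le1$.
- Every run of EPO from $E_0$ satisfies Assumption 1 with $L=\mu=\kappa=1$ and takes at least $c_w\eta^{-\alpha_w}$ steps.

*Proof.* Discard constraint 1 and add a coordinate $\zeta$, with objective $\frac12(\|x\|^2+\zeta^2)$. For $i\ge2$, let $i^\circ\le i$ be the most recent anchor of level one. Define

$$
\hat g_i(x,\zeta)=
\begin{cases}
g_i(x)+R_1-\zeta,& i=i^\circ,\\
g_i(x)+g_{i^\circ}(x)+R_1-\zeta,& i\ne i^\circ .
\end{cases}
$$

Start from the working set $\{2,3\}$. We show that the run consists of the points $\hat x_k=(x_k,R_1)$ for $3\le k\le K$.

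For $k\ge3$, the level-one anchors in $E_k$ have total multiplier exactly $R_1$. Also, $i\in E_k$ implies $i^\circ\in E_k$. For each $i\in E_k$ with $i\ne i^\circ$, subtract $\lambda_k(i)$ from the multiplier of $i^\circ$. An anchor loses nothing at the step when it enters, and loses $O(m_1)=o(R_1)$ at any other time. The resulting multipliers are positive and give stationarity at $\hat x_k$. The normals remain independent, and their norms are at most $4\beta$.

For level-one anchors, $\hat g_i(\hat x_l)=g_i(x_l)$. For the other constraints, there are two cases.

If $l\ge i^\circ$, the added term $g_{i^\circ}(x_l)$ is nonpositive. It vanishes when $l=i-1$ or $i\in E_l$.

If $l<i^\circ$, the added term is at most one and $g_i(x_l)<0$. For caps, this negativity was shown in Lemma 7. For anchors of level $j\ge2$, (7) and (12) give $g_i(x_l)\le1-R_{j-1}/(4R_j)<0$.

Thus Lemma 6(b,c) and the violation statements of Lemma 7 carry over, and the run is forced. The point $(x_K,2R_1)$ satisfies every constraint with margin $R_1$ and has squared norm at most $5R_1^2$.

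Realize the problem as in Theorem 8, now with $\mu=1$ and $\xi=8\beta\eta$. The constraints are $1$-Lipschitz. The strictly feasible point has margin at least $\eta R_1$ and loss of return at most $160\beta^2\eta^2R_1^2$. Take the largest $r$ with $13\beta\eta R_1\le1$, and apply (5). ∎

### 4.4 The Role of the Upper Curvature Bound

Without control of $\kappa$, even a single active constraint does not help. In $\mathbb R^n$, minimize $\frac12\|x\|^2$, and let $x_k$ be the sum of the first $k$ unit vectors. Choose a smooth, convex, $3$-Lipschitz function $\varphi$ that vanishes on $(-\infty,0]$ and has $\varphi(1)=2$. Write $x^{(k)}$ for the coordinates of $x$, put $x^{(0)}=1$, and define

$$
g_k(x)=\tfrac1n\langle x_k,x_k-x\rangle+\varphi\big(x^{(k-1)}-x^{(k)}\big)\qquad(1\le k\le n).
$$

Then $g_k(x_l)=(k-l)_+/n+2\cdot\mathbf 1\{l=k-1\}$, and $\nabla g_k(x_l)=-x_k/n$ for $l\ge k$. With $\eta=1$, every run from $E_0=\emptyset$ therefore visits $x_1,\dots,x_n$, with $E_k=\{k\}$. The hypotheses of Zhang et al. hold with $\mu=1$, $L=6$ and $\Delta=n/2$, so $K=B/36$.

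## 5 Conclusion

For well-conditioned Lagrangians with at most $w$ positive multipliers, the iteration bound of EPO improves from $B$ to $B^{1-(2/3)^{w-2}}$, up to polylogarithmic factors. No detection rule improves this exponent, and neither does retaining inactive constraints. Choosing a constraint with half the largest violation attains it. Two questions remain open: the correct logarithmic factors, and the exact exponent when the number of policy parameters is fixed, since our hard instances use a dimension that grows as $\eta\to0$.
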